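# How Well Can a Metric Rank Random Rankers? Optimal Success Rates across Budgets and the Limits of Discounted Cumulative Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

A ranker in Neural Architecture Search (NAS) is judged in the end by the best of its first $k$ picks. Zhang et al. (2021) advocate NDCG by its *success rate*: how often the ranker with the higher metric also wins at budget $k$. We determine how high this rate can be at all budgets $k\le K$ at once. The two rankers are independent uniformly random orderings of $n\ge K^3$ architectures, or lists of independent picks from a common continuous law. Over all metrics, the optimum is

$$\frac12+(1+o(1))\sqrt{\frac{2\ln(3/2)}{\pi\ln K}}.$$

Over all DCG metrics, with any monotone gain and discount, it is only $\frac12+\Theta\big(1/\sqrt{\ln K\,\ln\ln K}\big)$. A gain and a discount slightly steeper than the inverse square root attain this order. With the standard logarithmic discount on the full list, the excess over $\frac12$ at each fixed budget is polynomially small in the list length, whatever the gain.

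## 1 Introduction

Training an architecture is expensive, so many NAS methods first order the candidates with a *performance ranker* and then train the first $k$. The budget $k$ differs between users, yet rankers are usually compared by one number.

Zhang et al. (2021) propose Normalized Discounted Cumulative Gain (NDCG) for this role. For uniformly random rankers, their second theorem states, under side conditions, that a better top-$k$ guarantee raises the expected NDCG. Their experiments measure how often a metric orders two rankers as top-$k$ accuracy does, across a range of budgets. They also tune the gain of NDCG. The theorem gives the direction of an association and leaves its strength open. We ask: *in the random-ranker model, how large a success rate can be reached at every budget, by tuning NDCG or by replacing it?*

There are two difficulties. First, a metric scores each ranker separately, so its comparisons are transitive. A sharp bound must account for this restriction. Second, arbitrary gains and discounts produce sums with heavy tails or exact cancellations, to which a normal approximation need not apply.

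Our contributions, for the two random models of Section 3.1, are as follows.

- We find the optimal success rate over **all** metrics, including the leading constant, and give an explicit metric that attains it.
- We prove that the advantage over guessing of **every** DCG metric falls short of the optimum by a factor of order at least $\sqrt{\ln\ln K}$. We construct a gain and a discount that lose no more.
- We prove that no choice of gain gives the logarithmic discount more than a polynomially small advantage at a fixed budget.

These results concern two rankers drawn from the same distribution. They do not contradict the success rates above 80% that Zhang et al. measure between different methods. Section 5 gives a bound that allows for a difference in quality.

## 2 Related works

**Assessment of rankers.** Zhang et al. (2021) supply both our criterion and our permutation model. Viola (2026) bounds the worst-case regret compatible with a reported agreement statistic, including for NAS proxies. Pu et al. (2026) study regret transfer between ranking metrics. These works analyze given metrics, whereas we optimize over metrics. Closer in spirit, Piérard et al. (2025) seek the score whose induced ranking best compromises between precision and recall. Moffat and Mackenzie (2023) identify pairs of lists whose order is forced for all reasonable metrics.

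**Gains and discounts.** DCG is due to Järvelin and Kekäläinen (2002). The closest theory is that of Wang et al. (2013). They show that the logarithmic discount and the discounts $i^{-b}$ with $0<b<1$ consistently distinguish substantially different ranking functions, under regularity conditions. They also note the lack of evidence that the logarithmic discount is optimal. For the success-rate criterion, we identify an order-optimal gain and discount and separate the whole DCG family from unrestricted metrics. We know of no earlier bounds of this kind.

**Anytime performance and probabilistic tools.** Areas under best-so-far curves, also on a logarithmic time axis, are established summaries (López-Ibáñez et al., 2024; Rascoussier et al., 2026). Our optimal metric is a variant of this idea. The order $1/\sqrt{\ln K}$ is an analogue of the square-root law of Penrose (1946), with budget scales as voters. We use the decomposition of Hoeffding (1948) as in the variance-drop argument of Madiman and Barron (2007). Lemma B.2(b) adapts the principle that the influences of a regular threshold function follow its weights (Matulef et al., 2010).

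## 3 Success rate: the limits of metrics for rankers

### 3.1 Problem formulation

We describe a ranker by a list $U_1,U_2,\dots$, where $U_i$ is the quantile of its $i$-th pick and smaller is better. Primes refer to a second, independent ranker with the same law.

- **Model P (permutations).** There are $n\ge K^3$ architectures with distinct accuracies. The ranker is a uniformly random permutation $\pi$, where $\pi(i)$ is the true rank of pick $i$, and $U_i=\pi(i)/n$.
- **Model I (independent picks).** The accuracies of the picks are i.i.d. from a continuous law, which may favor good architectures. Their quantiles $U_i$ under this law are i.i.d. uniform on $(0,1)$.

Model P also covers rankers that shuffle the best $n$ architectures of a larger space and order the rest correctly. Their Kendall's tau can be arbitrarily close to 1.

A *metric* $M$ is any measurable real function of one ranker's entire list. It may depend on $K$ and on the search space.

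**Definition 3.1.** Let $Y_k=\min_{i\le k}U_i$, and let $A_k=\operatorname{sgn}(Y_k'-Y_k)$ indicate the winner at budget $k$. The *advantage* of $M$ is

$$\operatorname{adv}_k(M)=\mathbb E[\operatorname{sgn}(M-M')A_k].$$

The *success rate* is $(1+\operatorname{adv}_k)/2$, so ties count one half. With $H=\sum_{k\le K}1/k$, put

$$\operatorname{adv}_{\min}=\min_{k\le K}\operatorname{adv}_k,\qquad \operatorname{adv}_{\log}=\frac1H\sum_{k\le K}\frac{\operatorname{adv}_k}{k}.$$

Clearly $\operatorname{adv}_{\min}\le\operatorname{adv}_{\log}$. We write $T=\ln K$. Asymptotics in $T$ are as $K\to\infty$, and all implied constants are absolute.

### 3.2 Discounted Cumulative Gain

A *DCG metric* has the form $M=\sum_i d_i\,g(U_i)$. The gain $g$ is real-valued and nonincreasing. The discount satisfies $d_1\ge d_2\ge\dots\ge0$ and has finitely many nonzero terms.

Dividing by the ideal DCG of the search space changes no comparison. The family therefore includes NDCG with every cutoff, relevance scale and clipping rule.

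### 3.3 Theoretical analysis

**Theorem 3.2.** *In both models, the suprema of $\operatorname{adv}_{\min}$ and of $\operatorname{adv}_{\log}$ over all metrics are*

$$\sqrt{\frac{8\ln(3/2)}{\pi T}}+O\big(T^{-2/3}\ln^2T\big).$$

Thus even a metric that sees every true accuracy reaches only about $\frac12+0.508/\sqrt{\ln K}$ at its worst budget.

**Theorem 3.3.** *In both models, the suprema of $\operatorname{adv}_{\min}$ and of $\operatorname{adv}_{\log}$ over all DCG metrics are $\Theta\big(1/\sqrt{T\ln T}\big)$.*

The gain and the discount may be tuned to $K$ and $n$, and the family still captures a vanishing fraction of the available advantage. The standard discount does much worse.

**Theorem 3.4.** *Let $d_i=1/\log_2(i+1)$ and take any gain.*

*(a) In Model I with cutoff $m$, $\operatorname{adv}_k=O\big(\sqrt{k/m}\,\ln(m+1)\big)$.*

*(b) For two independent uniform permutations of $n\ge2$ architectures and no cutoff, $\operatorname{adv}_k=O\big(\sqrt k\,n^{-1/5}\ln n\big)$.*

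Part (b) concerns the metric and the model in the second theorem of Zhang et al. All proofs are in Appendix B.

## 4 Metrics that attain the limits

### 4.1 Area under the percentile curve

Let $a_k=2(1-Y_k)^k-1$. In Model I, this is the percentile of the ranker's best-of-$k$ result among all rankers, rescaled to $[-1,1]$. Theorem 3.2 is attained by

$$M^*=\sum_{k\le K}\frac{a_k}{k}+\frac32(a_1+a_K)-T^{1/3}U_{K+1}.\tag{1}$$

The first term is an area on a logarithmic budget axis. The second corrects for the ends of the range, and the third smooths the distribution.

### 4.2 Gain and discount

The order in Theorem 3.3 is attained by

$$M^{\rm DCG}=\sum_{i\le K}i^{-\gamma}U_i^{-\gamma},\qquad \gamma=\frac12+\frac1{2\ln T}.\tag{2}$$

Informally, the picks that decide the winner have $iU_i\approx1$. A steep product gives too much weight to picks with $iU_i\ll1$, and a flat product gives too much to those with $iU_i\gg1$. The exponent $\gamma$ balances the two effects.

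The loss comes from the product form. Other sums over positions avoid it.

**Proposition 4.1.** *In both models, the metric $\#\{i\le K:U_i\le1/(4i)\}$ has $\operatorname{adv}_{\min}=\Omega(1/\sqrt T)$.*

## 5 Evaluation at finite budgets

The next bound is explicit and allows unequal rankers. In Model I, give the first ranker a *speed-up* $\rho\ge1$ by setting $\Pr(U_i>u)=(1-u)^\rho$. One of its picks is then worth $\rho$ picks of the other.

**Proposition 5.1.** *In this model, let $\mu=(\rho-1)/(\rho+1)$ and $Q=\sum_{k\le K}1/(2k-1)$. For every $K\ge1$, every rule that compares the two lists has*

$$\operatorname{adv}_{\min}\le\sqrt{\mu^2+(1-\mu^2)/Q}.$$

For $K=37$ we have $Q>25/9$. Hence, when $\rho=1$, no rule reaches 80% at all budgets up to 37. Reaching 80% at all budgets for arbitrarily large $K$ requires $\rho\ge4$, and then always naming the faster ranker suffices.

## 6 Conclusion

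For two random rankers of equal quality, the best advantage across budgets up to $K$ is attained by a corrected area under the percentile curve. The best DCG metric loses a factor of order $\sqrt{\ln\ln K}$. The logarithmic discount on a long list loses almost all of the advantage at its worst budget.

The leading constant for DCG remains open. We have not tested whether (1) or (2) is a better training objective on NAS benchmarks.

## References

- Erdős, P. On a lemma of Littlewood and Offord. *Bull. AMS*, 1945.
- Hoeffding, W. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 1948.
- Järvelin, K. and Kekäläinen, J. Cumulated gain-based evaluation of IR techniques. *ACM TOIS*, 2002.
- López-Ibáñez, M., Vermetten, D., Dreo, J. and Doerr, C. Using the empirical attainment function for analyzing single-objective black-box optimization algorithms. arXiv:2404.02031, 2024.
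- Madiman, M. and Barron, A. Generalized entropy power inequalities and monotonicity properties of information. *IEEE Trans. Inf. Theory*, 2007.
- Matulef, K., O'Donnell, R., Rubinfeld, R. and Servedio, R. Testing halfspaces. *SIAM J. Comput.*, 2010.
- Moffat, A. and Mackenzie, J. How much freedom does an effectiveness metric really have? arXiv:2309.09477, 2023.
- Penrose, L. The elementary statistics of majority voting. *J. Royal Statist. Soc.*, 1946.
- Piérard, S., Deliège, A. and Van Droogenbroeck, M. What is the optimal ranking score between precision and recall? arXiv:2511.22442, 2025.
- Pu, Y., Lian, D. and Chen, E. Beyond surrogates: a quantitative analysis for inter-metric relationships. arXiv:2603.07671, 2026.
- Rascoussier, F., Billot, R., Fahed, L. and Solnon, C. Anytime solver evaluation with a normalized signed primal integral and explicit reference policies. arXiv:2608.18288, 2026.
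- Ross, N. Fundamentals of Stein's method. *Probability Surveys*, 2011.
- Viola, M. Ninety-six percent correct: what an evaluator's agreement with reality guarantees about decision regret. arXiv:2611.41627, 2026.
- Wang, Y., Wang, L., Li, Y., He, D., Liu, T.-Y. and Chen, W. A theoretical analysis of NDCG type ranking measures. arXiv:1304.6480, 2013.
- Zhang, Y., Zhang, Q., Zhang, L. L., Yang, Y., Yan, C., Gao, X. and Yang, Y. Learning to rank ace neural architectures via normalized discounted cumulative gain. arXiv:2108.03001, 2021.

## A Definitions of notations

Except in B.4, the symbols $U_i,U_i'$ now denote i.i.d. uniform variables in both models. The letter $C$ denotes absolute constants.

| Symbol | Meaning |
|---|---|
| $W_i,\ V_i$ | $\min(U_i,U_i')$ and $\max(U_i,U_i')$ |
| $\varepsilon_i$ | $\operatorname{sgn}(U_i'-U_i)$ |
| $I_k$ | the index $i\le k$ minimizing $W_i$ |
| $J_k$ | the window $\{i:k/R<i\le k\}$, where $R=T^3$ |
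| $\beta$ | $2\ln(3/2)$ |
| $\overline x$ | $\min(x,1)$ |

The $\varepsilon_i$ are independent fair signs, independent of $(W,V)$. In Model I, $A_k=\varepsilon_{I_k}$. We will use

$$\Pr(I_j=I_k)=\frac jk\ \ (j\le k),\qquad \Pr(I_k\notin J_k)\le\frac1R,\qquad \sum_{k:\,i\in J_k}\frac1k\le1+\ln R.\tag{3}$$

**Rounding coupling.** In Model P, couple each ranker separately to its uniform sequence. Set $\pi(i)=\lceil nU_i\rceil$ for $i\le K+1$ if these numbers are distinct, and complete $\pi$ uniformly. Otherwise draw $\pi$ afresh. Outside an event of probability $O(K^2/n)=O(1/K)$, all $2K+2$ numbers are distinct and $A_k=\varepsilon_{I_k}$ for $k\le K$.

## B Proofs of the results in Sections 3–5

### B.1 Proof of Theorem 3.2

Steps 1–4 concern Model I.

**Step 1: covariances.** We have $\mathbb E[A_k\mid U]=a_k$, $\mathbb E[A_k\mid U']=-a_k'$ and $\mathbb Ea_k=0$.

Fix $j\le k$ and introduce a third ranker $U''$. Then $\mathbb E[a_ja_k]=4p-1$, where $p$ is the probability that $U$ beats $U'$ at budget $j$ and beats $U''$ at budget $k$. Consider the smallest of the $2k+j$ picks involved. If it is among $U_1,\dots,U_j$, both comparisons are won. If it is among $U_{j+1},\dots,U_k$, the second is won and the first is fair. Otherwise one is lost. So $p=(j+\frac{k-j}2)/(2k+j)$, and

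$$\mathbb E[a_ja_k]=\frac{j}{2k+j}.\tag{4}$$

Let $v_k$ be either $1/k$ or $1/k+\frac32(\mathbf 1_{k=1}+\mathbf 1_{k=K})$, and put $X=\sum_{k\le K}v_k(a_k-a_k')$. Since $\sum_{j<k}1/(2k+j)=\ln\frac32+O(1/k)$, equation (4) gives $\operatorname{Var}X=2\beta T+O(1)$ in both cases.

**Step 2: normal approximation.** Let $\tilde A_k$ be the winner when only picks in $J_k$ count. Put $\tilde a_k=\mathbb E[\tilde A_k\mid U]$ and define $\tilde X$ accordingly. By (3),

$$\mathbb E|a_k-\tilde a_k|\le\mathbb E|A_k-\tilde A_k|\le2/R.$$

Hence $\mathbb E|X-\tilde X|=O(T^{-2})$. Both sums are bounded by $O(T)$, so $s^2:=\operatorname{Var}\tilde X=2\beta T+O(1)$.

We use the following bound (Ross, 2011, §3.2). Suppose each centered summand $Z_i$ is independent of the collection of summands outside a neighborhood of size at most $\Delta$, and the sum has variance $s^2$. Then the Wasserstein distance of the standardized sum from a standard normal $Z$ is

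$$O\Big(\Delta^2s^{-3}\sum\mathbb E|Z_i|^3+\Delta^{3/2}s^{-2}\big(\sum\mathbb EZ_i^4\big)^{1/2}\Big).$$

Group the terms of $\tilde X$ by dyadic ranges of $k$. This gives $O(T)$ bounded summands with $\Delta=O(\ln T)$. Thus, for Lipschitz $F$,

$$|\mathbb EF(\tilde X)-\mathbb EF(sZ)|\le C\,\mathrm{Lip}(F)\ln^2T.\tag{5}$$

**Step 3: upper bound.** We assume only that $(M,U)$ and $(M',U')$ are i.i.d., so $M$ may use extra randomness. Breaking ties at random changes no advantage. We may therefore take $M$ to be uniform on $(0,1)$.

Put $D_k=\tilde A_k-\tilde a_k+\tilde a_k'$ and $D=\sum_kD_k/k$. Then $\mathbb E[D_k\mid U]=\mathbb E[D_k\mid U']=0$ and $\mathbb ED_k^2\le1$. Terms with disjoint windows are independent, so $\mathbb ED^2=O(T\ln T)$. With $v_k=1/k$,

$$H\operatorname{adv}_{\log}(M)\le\mathbb E|\tilde X|+\mathbb E[\operatorname{sgn}(M-M')D]+O(T^{-2}).\tag{6}$$

For a square-integrable function $f$ of $U_1,\dots,U_K$, put $P_kf=\mathbb E[f\mid (U_i)_{i\in J_k}]-\mathbb Ef$. In the orthogonal Hoeffding decomposition $f=\sum_Sf_S$, we have $P_kf=\sum_{\emptyset\ne S\subseteq J_k}f_S$. Hence (3) gives $\sum_k\|P_kf\|_2^2/k\le(1+\ln R)\|f\|_2^2$. The kernel $D_k$ depends only on $J_k$ and has zero conditional means, so

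$$|\mathbb E[f_1(U)f_2(U')D]|\le\sum_k\frac{\|P_kf_1\|_2\|P_kf_2\|_2}{k}\le(1+\ln R)\|f_1\|_2\|f_2\|_2.\tag{7}$$

Let $q=\lceil T^{1/3}\rceil$ and $\hat M=\lceil qM\rceil$. The function $\operatorname{sgn}(\hat M-\hat M')$ is a signed sum of at most $q^2$ products $\mathbf 1_{\hat M=x}\mathbf 1_{\hat M'=y}$. The conditional expectation of each indicator, given that ranker's first $K$ picks, has norm at most $q^{-1/2}$. Also, $\operatorname{sgn}(\hat M-\hat M')$ differs from $\operatorname{sgn}(M-M')$ only on $\{\hat M=\hat M'\}$, which has probability $1/q$. By (7) and Cauchy–Schwarz,

$$|\mathbb E[\operatorname{sgn}(M-M')D]|\le q(1+\ln R)+\sqrt{\mathbb ED^2/q}=O(T^{1/3}\ln T).$$

By (5), $\mathbb E|\tilde X|=2\sqrt{\beta T/\pi}+O(\ln^2T)$. Substituting into (6) proves the upper bound.

**Step 4: lower bound.** Take the second choice of $v_k$. Comparison with integrals gives

$$\sum_{j\le k}\frac1{2k+j}\ge\ln\frac32-\frac1{6k},\qquad \sum_{k<j\le K}\frac{k}{j(2j+k)}\ge\ln\frac32-\frac1{3k}-\frac k{2K}.$$

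The end corrections add $\frac32\big(\frac1{2k+1}+\frac k{2K+k}\big)\ge\frac1{2k}+\frac k{2K}$. Thus, by (4), for every $k\le K$,

$$2\beta\le\mathbb E[XA_k]=2\sum_jv_j\mathbb E[a_ja_k]\le C.\tag{8}$$

Let $\tau=T^{1/3}$ and $\psi(x)=\mathbb E\operatorname{sgn}\big(x+\tau(U'_{K+1}-U_{K+1})\big)$. Then $\psi'$ is twice the triangular density on $[-\tau,\tau]$, and $\mathrm{Lip}(\psi')=2/\tau^2$. We have

$$\operatorname{adv}_k(M^*)=\mathbb E[\psi(X)A_k]=\mathbb E[\psi(\tilde X)\tilde A_k]+O(T^{-2}).$$

Split $\tilde X=X_0+X_1+X_2$. Here $X_0$ contains the terms with $k/R<j<kR$, and $X_1$ contains the other terms with $k/R^2<j<kR^2$. Both are bounded by $O(\ln T)$. Moreover, $X_1+X_2$ is independent of $\tilde A_k$, and $X_2$ is independent of $(X_0,\tilde A_k)$. The expansion

$$\psi(\tilde X)=\psi(X_1+X_2)+X_0\psi'(X_2)+O(\tau^{-2}\ln^2T)$$

therefore yields

$$\operatorname{adv}_k(M^*)=\mathbb E[X_0\tilde A_k]\,\mathbb E\psi'(X_2)+O(\tau^{-2}\ln^2T).$$

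The first factor equals $\mathbb E[\tilde X\tilde A_k]=\mathbb E[XA_k]+O(T^{-2})$. By (5), the second equals $\mathbb E\psi'(sZ)+O(\tau^{-2}\ln^2T)$, where

$$\mathbb E\psi'(sZ)=\frac{2}{\sqrt{2\pi}\,s}\big(1-O(\tau^2/s^2)\big).$$

With (8), we obtain $\operatorname{adv}_k(M^*)\ge2\sqrt{\beta/(\pi T)}-O(T^{-2/3}\ln^2T)$ for all $k\le K$.

**Step 5: Model P.** Under the rounding coupling, Step 3 applies to $M(\pi)$ with error $O(1/K)$. For Step 4, $a_k$ is $2k$-Lipschitz in $Y_k$, so rounding changes $M^*$ by $O(K/n)$. The unrounded difference of the two scores has density at most $1/\tau$. Its sign therefore changes with probability $O(K/n)$. ∎

### B.2 Proof of Theorem 3.3 and Proposition 4.1

Steps 1–4 prove the upper bound, using two lemmas proved below. Apply Lemma B.1 with $m=K$. Up to an error $O(1/K)$ in the advantage, we may replace $M-M'$ by

$$S=\theta+\sum_{i\le K}\varepsilon_ic_i,\qquad c_i=(e_i+\xi_i)_+\Gamma_i,\qquad\Gamma_i=g(W_i)-g(V_i).$$

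Put $\omega_i=\sum_{k\le K:\,I_k=i}1/k$. We must show that

$$\Lambda:=\mathbb E\Big[\operatorname{sgn}(S)\sum_i\omega_i\varepsilon_i\Big]=O\big(\sqrt{T/\ln T}\big).$$

By (3), for any random index set $\mathcal S$,

$$\mathbb E\|\omega\|_2^2\le2H,\qquad\mathbb E\sum_{i\in\mathcal S}\omega_i\le(1+\ln R)\,\mathbb E|\mathcal S|+H/R.\tag{9}$$

**Step 1: normalization.** Let $B=T^{1/4}$. Indices with $c_i=0$ contribute nothing to $\Lambda$. If $\sum_i\Pr(c_i>0)\le B$, then (9) gives $\Lambda=O(B\ln T)$ and we are done. Otherwise, by continuity, we can rescale $g$ so that

$$\sum_i\mathbb E\,\overline{c_i}^{\,2}=B.$$

The $c_i$ are independent, so $\sum_i\overline{c_i}^{\,2}\ge B/2$ except with probability $e^{-B/8}$, by the Chernoff bound. Condition on $(W,V,\xi,\theta)$ and apply Lemma B.2(b), then (9):

$$\Lambda\le C\sqrt T\,B^{-1/4}+CB\ln T+\frac C{\sqrt B}\sum_i\mathbb E[\omega_i\overline{c_i}]+He^{-B/8}.$$

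It remains to prove

$$\sum_i\mathbb E[\omega_i\overline{c_i}]=O\big(\sqrt{BT/\ln T}\big).\tag{10}$$

**Step 2: two negligible terms.** Subtract a constant so that $g(1/2)=0$. Given $U_i$, with probability at least $1/8$ we have $\xi_i\ge0$ and $U_i'$ on the other side of $1/2$. In that case $c_i\ge e_i|g(U_i)|$. Hence

$$\sum_i\int_0^1\overline{e_i|g(u)|}^{\,2}\,du\le8B.\tag{11}$$

Given $(W_i,V_i,\xi_i)$, the mean of $\omega_i$ is $\kappa_i(W_i)$, where

$$\kappa_i(w)=\sum_{k=i}^K\frac{(1-w)^{2k-2}}k.$$

Writing $g_\pm$ for the positive and negative parts of $g$, we have

$$\overline{c_i}\le\overline{e_ig_+(W_i)}+\overline{e_ig_-(V_i)}+\overline{(\xi_i)_+\Gamma_i}.\tag{12}$$

The density of $(W_i,V_i)$ is at most 2, and $\int_0^1\kappa_i\le2/i$. By (11) and Cauchy–Schwarz, the second term of (12) contributes at most $\sum_i\frac4i\int_0^1\overline{e_ig_-}=O(\sqrt B)$ to (10).

Call the third term $t_i$. The pairs $(W_i,t_i)$ are identically distributed and $t_i\le\overline{c_i}$, so $\mathbb Et_1^2\le B/K$. Its contribution is $\mathbb E[\kappa(W_1)t_1]$, where $\kappa(w)=\sum_i\kappa_i(w)=\sum_{k\le K}(1-w)^{2k-2}$. Since

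$$\mathbb E\kappa(W_1)^2\le2\sum_{j,k\le K}\frac1{2j+2k-3}=O(K),$$

this contribution is also $O(\sqrt B)$.

**Step 3: reduction to a matrix.** For integers $0\le p\le\log_2K$ and $q\ge2$, put

$$z_{pq}=\overline{e_{2^p}\,g(2^{-q})},\qquad u_{pq}=2^{(p-q)/2}z_{pq}.$$

On the cell $i\in(2^{p-1},2^p]$, $w\in(2^{-q-1},2^{-q}]$, we have $\overline{e_ig(w)}\ge z_{pq}$. These cells are disjoint and have measure at least $2^{p-q-2}$. So (11) gives

$$\sum_{p,q}u_{pq}^2\le32B.\tag{13}$$

The cells $i\in[2^p,2^{p+1})$, $w\in(2^{-q},2^{1-q}]$ cover all $i\le K$ and $w\le1/2$. On them, $\overline{e_ig(w)}\le z_{pq}$ and $iw\ge2^{p-q}$, and the measure is at most $2^{p-q}$.

For $w\le1/2$ and $\eta\in\{\frac14,\frac34\}$, we have $(1-w)^{2k-2}\le4e^{-2kw}\le4(kw)^{-\eta}$. Hence $\kappa_i(w)\le C(iw)^{-\eta}$. Take $\eta=\frac34$ when $p\ge q$ and $\eta=\frac14$ otherwise. The first term of (12) then contributes at most

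$$C\sum_{h\in\mathbb Z}2^{-|h|/4}\Delta_h,\qquad\Delta_h=\sum_pu_{p,p-h}.\tag{14}$$

**Step 4: the product form.** Let $L=\lfloor\frac18\log_2T\rfloor$. By (13), every $\Delta_h$ is $O(\sqrt{BT})$. The terms with $|h|>L$ thus contribute $O(\sqrt{BT}\,T^{-1/32})$ to (14).

Fix $|h|\le L$. Cut the range of $p$ in $\Delta_h$ into $O(T/L)$ intervals $P$ of length at most $L$. Then $\Delta_h$ is the sum of the traces of the disjoint square blocks $P\times(P-h)$ of $(u_{pq})$. Call a block *clipped* if it has an entry with $z_{pq}=1$.

An unclipped block has rank at most one, so its trace is at most its Frobenius norm. By (13) and Cauchy–Schwarz, these blocks contribute $O(\sqrt{BT/L})$ in total.

A clipped block has an entry with $u_{pq}^2=2^{p-q}\ge2^{-2L}\ge T^{-1/4}$. By (13), there are at most $32\sqrt T$ such blocks. Their $O(L\sqrt T)$ diagonal entries sum to $O\big((BL\sqrt T)^{1/2}\big)$.

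Hence $\Delta_h=O(\sqrt{BT/L})$. This proves (10) and the upper bound.

**Step 5: the constructions.** Consider (2). By the rounding coupling, we may work with independent picks and a gain $g$ equal to $u^{-\gamma}$ or $(\lceil nu\rceil/n)^{-\gamma}$. In both cases $g(u)\le u^{-\gamma}$, and $g(u)\ge(2u)^{-\gamma}$ for $u\ge1/(8K)$.

Fix $k\le K$ and condition on $I_k=i$ and on $(W_i,V_i)$. Then $M-M'=\varepsilon_ic_i+N-N'$, where $c_i=i^{-\gamma}\Gamma_i$ and $N=\sum_{j\ne i}j^{-\gamma}g(U_j)$. The other picks are independent. They are uniform on $(W_i,1)$ for $j\le k$ and on $(0,1)$ otherwise. Thus $N$ and $N'$ are i.i.d. Averaging over $\varepsilon_i$ shows that the conditional advantage is at least $\Pr(|N-N'|<c_i)$, and in particular is nonnegative.

The event $\{W_{I_k}\le\frac1{8k},\ V_{I_k}\ge\frac12\}$ has probability $k\int_0^{1/(8k)}(1-w)^{2k-2}dw\ge\frac3{32}$. On it, every other pick has conditional density at most 2, and

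$$c_i\ge k^{-\gamma}\big((4k)^\gamma-2^\gamma\big)\ge2-\sqrt2>\tfrac12.$$

With conditional probability at least $3/4$, no $j\ne i$ has $jU_j<1/(8H)$. After such terms are deleted, $N$ has variance at most

$$2H\int_{1/(8H)}^\infty z^{-2\gamma}dz=\frac{2H(8H)^{2\gamma-1}}{2\gamma-1}=O(T\ln T).$$

By Chebyshev's inequality, $N$ lies in a fixed interval of length $\ell=C\sqrt{T\ln T}$ with probability at least $1/2$. Cut this interval into $O(\ell)$ pieces of length $1/2$. By Cauchy–Schwarz, $N$ and $N'$ fall in the same piece with probability $\Omega(1/\ell)$. Hence $\operatorname{adv}_k=\Omega(1/\sqrt{T\ln T})$.

For Proposition 4.1, the same event gives $c_i=1$ and $\operatorname{Var}N\le H/2$. The argument then applies with $\ell=C\sqrt T$. ∎

**Lemma B.1.** *Let $M$ be a DCG metric and $m\ge1$, with $m\le n/2$ for permutations. There is a coupling under which $A_k=\varepsilon_{I_k}$ for $k\le m$ and*

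$$M-M'=\theta+\sum_{i\le m}\varepsilon_i(e_i+\xi_i)_+\big(g(W_i)-g(V_i)\big).$$

*Here $e_1\ge\dots\ge e_m\ge0$ are constants. The $\xi_i$ are i.i.d., independent of $(U,U')$, and satisfy $\Pr(\xi_i\ge0)\ge\frac14$. The signs $\varepsilon_1,\dots,\varepsilon_m$ are independent of $(W,V,\xi,\theta)$. For permutations, $g(u)$ stands for $g(\lceil nu\rceil/n)$, and the identities may fail with probability $O(m^2/n)$.*

*Proof.* In Model I, take $e_i=d_i$ and $\xi_i=0$, and let $\theta$ collect the positions after $m$.

For permutations, let $x_i=\lceil nU_i\rceil$ and $x_i'=\lceil nU_i'\rceil$. Draw independent uniform positions $b_i,b_i'$ for $i\le m$. With probability $1-O(m^2/n)$, the $2m$ values $x_i,x_i'$ are distinct, and each of the lists $b,b'$ consists of distinct positions after $m$. This event does not depend on the signs. On it, set

$$\pi(i)=x_i,\quad\pi(b_i)=x_i',\quad\pi'(i)=x_i',\quad\pi'(b_i')=x_i,$$

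and fill the other positions uniformly. The result is uniform over pairs of permutations with disjoint prefixes of length $m$. Its law is within $O(m^2/n)$ of that of two independent permutations in total variation.

The four displayed entries contribute

$$\Big(d_i-\frac{d_{b_i}+d_{b_i'}}2\Big)\big(g(U_i)-g(U_i')\big)+\frac{d_{b_i}-d_{b_i'}}2\big(g(U_i)+g(U_i')\big)$$

to $M-M'$. The first coefficient is nonnegative. The second term and the uniformly filled entries do not depend on the signs, and they form $\theta$. Off the event, put $\theta=0$. Finally, take

$$e_i=d_i-d_{\lceil n/2\rceil},\qquad\xi_i=d_{\lceil n/2\rceil}-\tfrac12(d_{b_i}+d_{b_i'}).$$

Then $\xi_i\ge0$ whenever $b_i,b_i'\ge\lceil n/2\rceil$, which has probability at least $\frac14$. ∎

**Lemma B.2.** *Let $S=\theta+\sum_i\varepsilon_ic_i$, with constants $\theta\in\mathbb R$ and $c_i\ge0$. Put $\sigma(\lambda)^2=\sum_i\min(c_i,\lambda)^2$.*

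*(a) For $\lambda>0$, $\ \sup_x\Pr(|S-x|\le\lambda)\le C\lambda/\sigma(\lambda)$.*

*(b) If $\sigma=\sigma(1)\ge2$ and $\omega_i\ge0$, then*

$$\mathbb E\Big[\operatorname{sgn}(S)\sum_i\omega_i\varepsilon_i\Big]\le\frac{C\|\omega\|_2}{\sqrt\sigma}+\sum_{i:\,c_i>1}\omega_i+\frac C\sigma\sum_i\omega_i\overline{c_i}.$$

*Proof.* Part (a) is a classical concentration-function bound. If the terms with $c_i>\lambda$ carry half of $\sigma(\lambda)^2$, use the theorem of Erdős (1945): a sum of $N$ such terms lies in a given interval of length $2\lambda$ with probability $O(N^{-1/2})$. Otherwise apply the Berry–Esseen theorem to the terms with $c_i\le\lambda$.

For (b), let $\chi$ clip its argument to $[-1,1]$. By (a), $\mathbb E(\operatorname{sgn}S-\chi(S))^2\le C/\sigma$. Replacing $\operatorname{sgn}$ by $\chi$ thus costs at most the first term. For $c_i>1$, use $\mathbb E[\chi(S)\varepsilon_i]\le1$. For $c_i\le1$, put $S_i=S-\varepsilon_ic_i$. Applying (a) to $S_i$ gives

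$$\mathbb E[\chi(S)\varepsilon_i]=\tfrac12\mathbb E[\chi(S_i+c_i)-\chi(S_i-c_i)]\le c_i\Pr(|S_i|\le2)\le Cc_i/\sigma.\qquad∎$$

### B.3 Proof of Theorem 3.4

Apply Lemma B.1, with $m$ equal to the cutoff in (a) and $m=\lfloor n^{2/5}\rfloor$ in (b). We may assume that $k\le m$, and in (b) that $n$ is large, since otherwise the bounds are trivial.

Use the notation $S,c_i,\Gamma_i$ of B.2, now with $m$ terms, and let $\delta=e_m$. Then $c_i\le\Gamma_i$ always, and $c_i\ge\delta\Gamma_i$ when $\xi_i\ge0$. In (a), $\delta=1/\log_2(m+1)$. In (b), $\delta=\Omega(1/\ln n)$.

Sort $\Gamma_1,\dots,\Gamma_m$ in decreasing order, breaking ties at random. Let $t$ be the position of $i=I_k$, and let $N-1$ count the indices $j$ before it with $\xi_j\ge0$. Condition on everything except the signs. If $\Gamma_i=0$, the conditional advantage is zero. Otherwise, by Lemma B.2(a) with $\lambda=\Gamma_i$, it is at most

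$$\Pr(|S-\varepsilon_ic_i|\le\Gamma_i)\le\frac{C}{\delta\sqrt N}.$$

Given $t$, the variable $N-1$ dominates $\mathrm{Bin}(t-1,\frac14)$, so $\mathbb E[1/N\mid t]\le4/t$. A union bound over the first $k$ indices gives $\Pr(t\le x)\le kx/m$. Hence

$$\mathbb EN^{-1/2}\le2\,\mathbb Et^{-1/2}\le2\int_0^1\min\Big(1,\frac k{my^2}\Big)dy\le4\sqrt{k/m}.$$

This proves (a). Adding the coupling error $O(m^2/n)=O(n^{-1/5})$ proves (b). ∎

### B.4 Proof of Proposition 5.1

The variables $-\ln(1-U_i)$ and $-\ln(1-U_i')$ are exponential with rates $\rho$ and 1. Hence $\varepsilon_i$ is independent of $W_i$ and has mean $\mu$. It follows that

$$\mathbb E[A_jA_k]=\mu^2+(1-\mu^2)\frac{\min(j,k)}{\max(j,k)}.$$

Take $w_k=2k/(4k^2-1)$ for $k<K$ and $w_K=K/(2K-1)$. Partial fractions and telescoping give

$$\sum_kw_k=Q,\qquad\sum_kw_k\frac{\min(j,k)}{\max(j,k)}=1\quad\text{for every }j\le K.$$

For any comparison rule with values in $[-1,1]$, Cauchy–Schwarz now gives

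$$Q\operatorname{adv}_{\min}\le\mathbb E\Big|\sum_kw_kA_k\Big|\le\sqrt{\mu^2Q^2+(1-\mu^2)Q}.\qquad∎$$
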